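# Random Orderings and the Stabilized One-Step Test of Maximal Association with a Survival Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilized one-step test for screening high-dimensional predictors of a censored outcome is computed from a random ordering of the sample. This paper determines how much of the test statistic comes from the data and how much from the ordering. Under independence, the share of its variance due to the data is given by an explicit formula, and is comparable to the variance of the maximum of a Gaussian vector with the correlations of the predictors. The null p-value is asymptotically independent of the data exactly when this maximum is superconcentrated. A time-reversal argument gives a necessary and sufficient condition for consistency against local alternatives, under arbitrary correlations. For superconcentrated designs we also find the law of the statistic given the data, and its exact local power against a single associated predictor. The detection threshold is set by the inefficient estimator used for selection, despite the efficient evaluation step. With independent predictors, selecting efficiently and lengthening the initial subsample brings the power arbitrarily close to the best possible. The results allow $\log p=o(n^{1/4})$ and need no separation between the marginal slopes.

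## 1 Introduction

Screening studies in virology and cancer genomics ask whether any of a very large number of predictors is associated with a right-censored outcome. Huang, Luedtke and McKeague (2021; henceforth HLM), building on Luedtke and van der Laan (2018), gave a test for this problem that needs no resampling. The observations are put in random order. For each $j\ge q$, the first $j$ of them select the predictor with the largest absolute slope, as estimated by the method of Koul, Susarla and Van Ryzin (1981; henceforth KSV). Observation $j+1$ then evaluates this predictor through the efficient influence function. The standardized sum $W_n$ of the evaluations has a standard normal null limit.

In their analysis of HIV-1 neutralization data, HLM found that the p-value varies greatly with the ordering, and they combined 200 orderings by a Bonferroni correction. Huang, Liu and McKeague (2024) also advise combining many orderings. The theory in these papers concerns one ordering at a time. It leaves open a basic question: *once the data are fixed, how much of $W_n$ has been determined?*

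The answer depends on a Gaussian vector $Z$ with the correlation matrix of the predictors. Under independence, the correlation between the statistics from two orderings is comparable to $\mathrm{Var}(\max_k|Z_k|)$, and we give its exact asymptotic value. When this variance tends to zero, the maximum is called *superconcentrated* (Chatterjee, 2014). In that case, and only then, reordering a single null data set produces asymptotically independent uniform p-values. Under local alternatives in such designs, $W_n$ is standard normal ordering noise plus an affine function of the largest estimated slope. This leads to exact power formulas, and to a modification of the test that lowers its detection threshold.

We now outline the main steps. The null correlation comes from a Hoeffding decomposition of the running maximum. For alternatives, we add the sum defining the statistic to its time reversal. The costs of changing the selected predictor then cancel, leaving only maxima over subsamples. This is a discrete form of the forward–backward decomposition of Lyons and Zheng (1988); see also Föllmer, Protter and Shiryaev (1995). The main difficulty is to keep all errors of order $o(1)$ when the maxima diverge and arbitrarily many predictors are nearly tied.

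Guo and Shah (2023) review methods for combining randomized tests. These methods guard against arbitrary dependence, assume joint normality or, as in their own proposal, estimate the dependence by subsampling. We know of no earlier calculation of this dependence for a stabilized one-step statistic. The existing guarantees that we know under alternatives require a signal exceeding an unspecified multiple of $\sqrt{\log p/n}$, as in condition (A.8) of HLM. Our results give the constant and the power within the critical window.

The link between superconcentration and instability of the maximizer is due to Chatterjee (2014). Biau (2026) discusses related effects when a selected maximum is recomputed on fresh samples, and de la Peña, Lin and de la Peña (2026) decompose the expected maximum of random walks into one-step selection premiums. We also use the smooth-maximum approach to Gaussian approximation (as in Chernozhukov, Chetverikov and Kato, 2013), and Ehrhard's inequality in the manner of Paouris and Valettas (2018).

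Section 2 defines the test. Sections 3 and 4 treat the null and local alternatives, and Section 5 compares the power with that of competing methods. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

We observe $n$ i.i.d. copies of $O=(X,\delta,\mathbf U)\sim P$, where $X=\min\{T,C\}$, $\delta=1(T\le C)$ and $\mathbf U\in\mathbb R^p$. Both $P$ and $p$ may depend on $n$. Let $G(t)=\mathrm P(C\ge t)$, $\ell=\log(np)$ and $\varepsilon_n=\sqrt{\ell/n}$. The following conditions, with fixed $K$, $\tau$ and $\kappa\in(0,1)$, are assumed throughout.

**(A.1)** $EU_k=0$, $EU_k^2=1$ and $|U_k|\le K$ for all $k$. Also $\log p=o(n^{1/4})$ and $q=\lceil\kappa n\rceil$.

**(A.2)** $C$ is independent of $(T,\mathbf U)$, $G$ is continuous, and $|T|\le\tau$. Both $\mathrm P(X\ge\tau)$ and $\mathrm{Var}(T)$ are at least $1/K$.

**(A.3)** The law of $(T,\mathbf U)$ has a density with respect to the product of the laws of $T$ and $\mathbf U$, and this density is within $K\varepsilon_n$ of 1.

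The correlation matrix $\Sigma$ of $\mathbf U$ is arbitrary. Condition (A.3) covers independence and alternatives on the scale of the detection threshold. For example, it holds when $T$ is $\mathbf U^T\boldsymbol\beta_0$ plus an independent normal error, truncated to $[-\tau,\tau]$, with $\sum_k|\beta_{0k}|=O(\varepsilon_n)$.

The marginal slopes are $\Psi_k=\mathrm{Cov}(U_k,T)$. Let $\Lambda=-\log G$ and $dM(s)=1(X\in ds,\delta=0)-1(X\ge s)\,d\Lambda(s)$. Put
$$\tilde Y=\frac{\delta X}{G(X)},\qquad e(s)=E[\tilde Y\mid X\ge s],\qquad \zeta=\tilde Y-ET,\qquad \eta=\zeta+\int e\,dM .$$
Under independence, $U_k\zeta$ is the influence function of the KSV slope and $U_k\eta$ is the efficient one. We write the augmentation with the sign that makes it a projection.

Given $(T,\mathbf U)$, the variables $\tilde Y$ and $\int e\,dM$ have means $T$ and 0. Moreover, $E[\tilde Y\int e\,dM]=-\int e^2(s)\mathrm P(X\ge s)\,d\Lambda(s)=-E(\int e\,dM)^2$. Hence, with $\sigma_*^2=E\eta^2\ge\mathrm{Var}(T)$,
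$$E[U_k\zeta]=E[U_k\eta]=\Psi_k,\qquad E[\zeta\eta]=\sigma_*^2,\qquad E\zeta^2=\sigma_*^2+\int e^2(s)\mathrm P(X\ge s)\,d\Lambda(s).\tag{1}$$

Let $\mathbb P_j$ be the empirical distribution of the first $j$ observations. Obtain $\hat\zeta_j$ and $\hat\eta_j$ by substituting $\mathbb P_j$ and its Kaplan–Meier and Nelson–Aalen estimators in the definitions above. We consider two selection rules:

- *KSV selection*, used by HLM, takes $(\xi,\hat\xi_j)=(\zeta,\hat\zeta_j)$.
- *Efficient selection* takes $(\xi,\hat\xi_j)=(\eta,\hat\eta_j)$.

In either case put $\sigma^2=E\xi^2$ and $\gamma=\sigma_*/\sigma\le1$. Then $\gamma$ is bounded away from zero, and equals 1 for efficient selection.

Let $k_j$ be the first index maximizing the absolute value of
$$\hat\Psi_{jk}=\mathrm{Cov}_{\mathbb P_j}(U_k,\hat\xi_j)/\mathrm{Var}_{\mathbb P_j}(U_k).$$
Let $a_j$ be the $k_j$th coordinate vector, carrying the sign of $\hat\Psi_{jk_j}$. The standardized stabilized one-step estimator is
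$$W_n=\frac1{\sqrt{n-q}}\sum_{j=q}^{n-1}\frac{S_j(O_{j+1})}{\hat\sigma_j},\qquad S_j(O)=\frac{a_j\cdot(\mathbf U-\mathbb P_j\mathbf U)\,\hat\eta_j(O)}{\mathrm{Var}_{\mathbb P_j}(U_{k_j})},\qquad \hat\sigma_j^2=\mathrm{Var}_{\mathbb P_j}(S_j).$$
Its p-value is $2\{1-\Phi(|W_n|)\}$. Estimated denominators are floored at $1/n$.

This is HLM's statistic with the residual-life regression fitted by an intercept only. Under (A.3) the omitted slope is $O(\varepsilon_n)$. Any of the estimators making up $\hat\eta_j$ in $S_j$ may be replaced by its full-sample version, as in HLM, without changing the results.

Let $\mathcal D_n$ denote the unordered sample, and let $W_n^{(1)},W_n^{(2)},\dots$ come from independent uniform orderings of it. The average over all orderings is $\bar W_n=E[W_n\mid\mathcal D_n]$. Finally, let $\|\cdot\|$ be the maximum norm, let $Z\sim\mathcal N(0,\Sigma)$, and put
$$\mu_n=E\|Z\|,\qquad v_n=\mathrm{Var}\|Z\|.$$

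## 3 The effect of the ordering under independence

Let $\lambda_m$ be the variance of the degree-$m$ Hermite component of $\|Z\|$. Thus, for an independent copy $Z'$,
$$\mathrm{Cov}\big(\|Z\|,\|rZ+\sqrt{1-r^2}Z'\|\big)=\sum_{m\ge1}\lambda_mr^m.\tag{2}$$
We have $\sum\lambda_m=v_n$, and $\lambda_m=0$ for odd $m$. Also $\sum m\lambda_m=1$, because $z\mapsto\|\Sigma^{1/2}z\|$ has a gradient of unit length almost everywhere.

Let $\rho_n=\mathrm{Corr}(W_n^{(1)},W_n^{(2)})=\mathrm{Var}(\bar W_n)/\mathrm{Var}(W_n)$. This is the share of the variance due to the data.

**Theorem 3.1.** *If $T$ is independent of $\mathbf U$, then*
$$\rho_n=\frac4{1-\kappa}\sum_{m\ge1}\frac{m\{1+(m-1)\gamma^2\}}{(m+1)^2}\big(1-\kappa^{(m+1)/2}\big)^2\lambda_m+o(1).\tag{3}$$
*In particular, $(1-\kappa)\gamma^2v_n-o(1)\le\rho_n\le4v_n/(1-\kappa)+o(1)$.*

**Theorem 3.2.** *If $T$ is independent of $\mathbf U$, the following are equivalent.*

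(a) *$v_n\to0$.*

(b) *$\sup_z|\mathrm P(W_n\le z\mid\mathcal D_n)-\Phi(z)|\to0$ in probability.*

(c) *For every fixed $R$, $(W_n^{(1)},\dots,W_n^{(R)})$ converges in law to $\mathcal N(0,I_R)$.*

The proofs are in Appendices B and D.

*Remark 3.3.* The ordering is never negligible. At the recommended value $\kappa=1/2$, the coefficient of $m\lambda_m$ in (3) is below 0.87 for every even $m$. So at least 13% of the limiting variance is ordering noise, whatever $\Sigma$ may be.

For $\kappa=1/2$, $\gamma=1$ and $p=1$, formula (3) gives about 0.67. If $p\to\infty$ with a common correlation $c\in(0,1)$, then $\|Z\|-\mu_n$ is asymptotically equivalent in $L_2$ to $\sqrt c\,(|Z_0|-E|Z_0|)$, where $Z_0$ is the common factor. The limit of $\rho_n$ is then about $0.67c$. At the value $c=0.75$ of HLM's simulations, this is about one half.

*Remark 3.4.* Condition (a) holds for uncorrelated predictors when $p\to\infty$. More generally, it holds whenever $\mu_n\sim\sqrt{2\log p}\to\infty$ (Chatterjee, 2014). The Bonferroni test based on $R$ orderings then has limiting size $1-(1-\alpha/R)^R$, so essentially the whole correction is needed. An unadjusted 95% interval taken from the ordering with the smallest p-value has limiting null coverage $0.95^R$.

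## 4 The effect of the ordering under local alternatives

Let $\theta=\sqrt n(\Psi_1,\dots,\Psi_p)/\sigma$ and $g_n(r)=E\|r\theta+Z\|$. The function $g_n$ is even and convex, and $g_n'$ denotes its right derivative. Put
$$\Delta_n=E\|\theta+Z\|-E\|Z\|,\qquad d_n=\int_\kappa^1g_n'(\sqrt t)\,dt.$$
Let $\bar\Psi_j$ be the average of $\max_k|\hat\Psi_{jk}|$ over all subsamples of size $j$. In particular, $\bar\Psi_n$ is the plug-in estimator of the maximal association.

**Theorem 4.1.** (i) *For arbitrary $\Sigma$,*
$$W_n=\frac{d_n}{\gamma\sqrt{1-\kappa}}+O_p(1),\qquad (1-\kappa)\Delta_n\le d_n\le2\Delta_n .$$
*Hence the p-value tends to zero in probability if and only if $\Delta_n\to\infty$.*

(ii) *With efficient selection,*
$$\bar W_n=\frac{1}{\sigma_*\sqrt{n-q}}\Big\{2n\bar\Psi_n-2q\bar\Psi_q-\sum_{j=q+1}^n\bar\Psi_j\Big\}+o_p(1).$$

*Remark 4.2.* Since $\Delta_n\ge\|\theta\|-\mu_n$, the test is consistent as soon as $\|\theta\|-\mu_n\to\infty$. It thus adapts to the expected noise maximum, with constant one, without estimating $\Sigma$. Part (ii) shows that averaging over orderings yields a generalized jackknife, whose weights remove a selection bias proportional to $j^{-1/2}$.

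For superconcentrated designs, the next result describes the remaining case, in which $\Delta_n$ stays bounded.

**Theorem 4.3.** *Suppose that $v_n\to0$ and $\Delta_n=O(1)$. Then*
$$\sup_z\big|\mathrm P(W_n-\bar W_n\le z\mid\mathcal D_n)-\Phi(z)\big|\overset{p}{\longrightarrow}0$$
*and*
$$\bar W_n=\frac{2\{\sqrt n\,\bar\Psi_n/\sigma-g_n(1)\}+d_n}{\gamma\sqrt{1-\kappa}}+o_p(1).$$

The proofs are in Appendices C and D. With KSV selection, the limiting conditional law of $W_n$ depends on the data only through the largest KSV slope. The efficient influence function contributes the factor $1/\gamma$ and nothing else.

## 5 Comparison with competing methods

In this section the marginal laws of $T$ and $C$ are fixed. Let $N_0,N_1,\dots$ be independent standard normal variables.

**Theorem 5.1.** *Suppose that $v_n\to0$, that only one slope $\Psi_k$ is nonzero, and that $\sqrt n|\Psi_k|/\sigma-\mu_n\to h\in[-\infty,\infty)$. Then, for fixed $R$,*
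$$\big(W_n^{(1)},\dots,W_n^{(R)}\big)\overset{d}{\longrightarrow}(\Omega+N_1,\dots,\Omega+N_R),\qquad \Omega=\frac{2(h+N_0)_+}{\gamma\sqrt{1-\kappa}}.$$
*With $z=\Phi^{-1}(1-\alpha/(2R))$, the Bonferroni test over these orderings has limiting power*
$$1-E\big[\{\Phi(z-\Omega)-\Phi(-z-\Omega)\}^R\big].\tag{4}$$

*Remark 5.2 (The cost of KSV selection).* By (1), $\sigma_*^2<E\zeta^2$ whenever censoring can occur where $e\ne0$. Suppose $\sqrt n|\Psi_k|=c\mu_n$ with $\sigma_*<c<(E\zeta^2)^{1/2}$. With KSV selection, $h=-\infty$, so the limiting power equals the limiting size for every fixed $R$. With efficient selection the power tends to one, by Remark 4.2. The change is computationally cheap, because the same $\hat\eta_j$ serves all predictors.

We next compare with all possible tests. Let $P_0$ make $T,U_1,\dots,U_p$ mutually independent, with $p\to\infty$. Let $b(t)$ be the value of $\eta$ at $(X,\delta)=(t,1)$. For fixed $h\in\mathbb R$, let $P_k$ be the model in which $(T,\mathbf U)$ has density
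$$1+\frac{\mu_n+h}{\sigma_*\sqrt n}\,U_k\,b(T)$$
with respect to its law under $P_0$.

**Theorem 5.3.** *For any tests $\phi_n$ with $\limsup E_{P_0}\phi_n\le\alpha$,*
$$\limsup_n\ \min_k E_{P_k}\phi_n\le\Phi(h)+\alpha\{1-\Phi(h)\}.$$
*The limiting minimal power of the stabilized test with efficient selection and one ordering tends to this bound as $\kappa\uparrow1$.*

The bound is the censored-data version of a classical one for Gaussian sequences (see Ingster and Suslina, 2003). What is new is that a test calibrated by the standard normal law approaches it. Theorems 5.1 and 5.3 are proved in Appendix E.

## 6 Discussion

The normal calibration of the stabilized test has two sources, sampling variation and ordering noise, and (3) gives their proportions. In superconcentrated designs the ordering supplies all of it. The test remains useful there because a signal that overtakes the noise maximum shifts the statistic.

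Our results support efficient selection. A large $\kappa$ helps against an isolated signal among many predictors, but it is not uniformly better. For bounded $\|\theta\|$, the drift $d_n/\sqrt{1-\kappa}\le\sqrt{1-\kappa}\,\|\theta\|$ vanishes as $\kappa\uparrow1$.

The theory has three limitations. It concerns bounded variables near independence, and so does not cover a null with fixed heteroscedasticity. The number $R$ is fixed, apart from the results on the full average $\bar W_n$. Finally, superconcentration sets in slowly: $v_n$ is of order $1/\log p$ for independent predictors. At moderate $p$, formula (3), which also holds for fixed $p$, is therefore the relevant statement.

# Appendix

## A Notation

We write $\lesssim$ for an inequality up to a constant not depending on $n$. The symbols $o_1(1)$ and $o_2(1)$ denote terms tending to zero in $L_1$ and $L_2$.

A bound holds *with overwhelming probability* if, for every $c$, it holds with probability $1-O(n^{-c})$, with constants depending on $c$. All our statistics are bounded by a power of $n$, so the exceptional events do not affect $L_2$ statements.

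A randomly ordered sample is again i.i.d. We denote it by $O_1,\dots,O_n$, extend it to an infinite sequence when convenient, and put $\mathcal F_j=\sigma(O_1,\dots,O_j)$. Let $\mathcal A$ be the set of $2p$ signed coordinate vectors, and define
$$y=\mathbf U\xi/\sigma,\qquad w=\mathbf U\eta/\sigma_*,\qquad V_j=y_1+\dots+y_j.$$
A superscript $\circ$ denotes centering at the mean.

The vectors $y$ and $w$ have bounded entries. By (1) and (A.3),
$$Ey=\theta/\sqrt n,\qquad Ew=\theta/(\gamma\sqrt n),\qquad \|\theta\|\lesssim\sqrt\ell,$$
and both covariance matrices equal $\Sigma+O(\varepsilon_n)$ entrywise. Under independence they equal $\Sigma$, and $\mathrm{Cov}(w,y)=\gamma\Sigma$.

For $q\le j\le n$, Hoeffding's inequality gives $E\|V_j\|/j\lesssim\varepsilon_n$. The bounded differences inequality shows that the centered moments of $\|V_j^\circ/\sqrt j+b\|$ are bounded uniformly in $b\in\mathbb R^p$. Gaussian concentration gives the same for $\|Z+b\|$, whose variance is at most 1.

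We use the discrete gradient
$$D_j(o)=\|V_j+y(o)\|-\int\|V_j+y(o')\|\,dP(o')$$
and the smooth maximum $F_\beta(v)=\beta^{-1}\log\sum_{a\in\mathcal A}e^{\beta a\cdot v}$. Under the Gibbs weights proportional to $e^{\beta a\cdot v}$, the mean of $a$ is $\nabla F_\beta(v)$. The second derivative of $F_\beta$ in direction $u$ is $\beta$ times the variance of $a\cdot u$, and the third is $\beta^2$ times its third central moment. Furthermore,
$$\big|F_\beta(v)-\|v\|\big|\le\frac{\log(2p)}\beta,\qquad \big|\nabla F_\beta(v)\cdot v-\|v\|\big|\le\frac{\log(2p)}\beta.\tag{5}$$

The lemmas cited below are stated and proved in Appendix F.

## B Proof of Theorem 3.1

Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product in $L_2(P^m)$. Take the Hoeffding decomposition
$$\frac{\|V_j\|-E\|V_j\|}{\sqrt j}=\sum_{m\ge1}\binom jm^{-1/2}\sum_{I\subset\{1,\dots,j\},\,|I|=m}f_{jm}(O_I).$$
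The kernels are symmetric and centered in each argument, and $\sum_m\|f_{jm}\|_2^2\lesssim1$.

*Step 1: the kernels do not depend on $j$ asymptotically.* Consider subsamples of sizes $j,j'\in[q,n]$ with $n_0=\lfloor r\sqrt{jj'}\rfloor$ common observations, where $0<r<\sqrt\kappa$. Their normalized maxima have covariance
$$\sum_m\binom{n_0}m\binom jm^{-1/2}\binom{j'}m^{-1/2}\langle f_{jm},f_{j'm}\rangle .$$
The $m$th weight is at most $r^m$ and tends to $r^m$. By Lemma F.2 and (2),
$$\sum_mr^m\{\langle f_{jm},f_{j'm}\rangle-\lambda_m\}\to0$$
along any sequence of pairs $(j,j')$. The coefficients are bounded. Any subsequential limit of them defines a power series vanishing on an interval, so it is zero. Thus, for fixed $m$,
$$\|f_{nm}\|_2^2-\lambda_m\to0,\qquad \max_{q\le j\le n}\|f_{jm}-f_{nm}\|_2\to0.\tag{6}$$

*Step 2: passing from selection to evaluation.* Let $\Pi$ be the projection of $L_2(P)$ onto $\{c\cdot y:c\in\mathbb R^p\}$. Let $\mathcal I$ be $\Pi$ followed by the isometry $c\cdot y\mapsto c\cdot w$. Then $\Pi\mathcal I=\gamma\Pi$. A subscript $i$ indicates action on the $i$th argument of a kernel. On kernels of degree $m$, put $\mathcal J=m^{-1}\sum_{i=1}^m\mathcal I_i$.

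Since $D_{j-1}(O_j)=\|V_j\|-E[\|V_j\|\mid\mathcal F_{j-1}]$, we have
$$D_{j-1}(O_j)=\sqrt j\sum_m\binom jm^{-1/2}\sum_{I\subset\{1,\dots,j-1\},\,|I|=m-1}f_{jm}(O_I,O_j).\tag{7}$$
Lemma F.3(ii) therefore gives
$$\sum_mm\|(1-\Pi_m)f_{nm}\|_2^2=E\|(1-\Pi)D_{n-1}\|_2^2\to0.$$
By symmetry, $f_{nm}$ is within $o(1)$ of $f=\Pi_1\cdots\Pi_mf_{nm}$.

Now $\|\mathcal I_if\|_2=\|f\|_2$. For $i\ne i'$, the function $\mathcal I_if$ is fixed by $\Pi_{i'}$, and $\mathcal I_{i'}f$ is fixed by $\Pi_i$. Hence $\langle\mathcal I_if,\mathcal I_{i'}f\rangle=\langle\Pi_i\mathcal I_if,\Pi_{i'}\mathcal I_{i'}f\rangle=\gamma^2\|f\|_2^2$. It follows that
$$\|\mathcal Jf_{nm}\|_2^2=\frac{1+(m-1)\gamma^2}m\,\lambda_m+o(1).\tag{8}$$

*Step 3: averaging over orderings.* Lemma F.1(ii) gives $\mathrm{Var}(W_n)\to1$. Since $a_j\cdot w=\mathcal I(a_j\cdot y)$, Lemma F.3(ii) and orthogonality of martingale differences then give
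$$W_n=(n-q)^{-1/2}\sum_{j=q+1}^n(\mathcal ID_{j-1})(O_j)+o_2(1).$$
Fix $s\in(\kappa,1)$ and drop the terms with $j>sn$. This changes the sum, and hence its conditional mean, by $O(\sqrt{1-s})+o(1)$ in $L_2$.

Averaging (7) over permutations shows that the conditional mean of the remaining sum is $\sum_m\binom nm^{-1/2}\sum_{I\subset\{1,\dots,n\},|I|=m}\tilde f_m(O_I)$, where
$$\tilde f_m=\frac1{\sqrt{n-q}}\sum_{q<j\le sn}\frac m{\sqrt j}\binom jm^{1/2}\binom nm^{-1/2}\mathcal Jf_{jm}.$$
Its variance is $\sum_m\|\tilde f_m\|_2^2$, and $\|\tilde f_m\|_2\lesssim ms^{m/2}$. By (6), for fixed $m$,
$$\|\tilde f_m-c_m(s)\mathcal Jf_{nm}\|_2\to0,\qquad c_m(s)=\frac m{\sqrt{1-\kappa}}\int_\kappa^st^{(m-1)/2}\,dt .$$
By (8), the variance is therefore $\sum_mc_m(s)^2m^{-1}\{1+(m-1)\gamma^2\}\lambda_m+o(1)$.

We may let $s\uparrow1$ uniformly in $n$, because $c_m(s)^2\le4/(1-\kappa)$ and $\sum_{m>m_0}\lambda_m\le1/m_0$. This proves (3) and the upper bound. The lower bound follows from $c_m(1)\ge c_1(1)=\sqrt{1-\kappa}$. ∎

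## C Proof of Theorem 4.1

For $s\in[\kappa,1)$ and $i=\lceil sn\rceil$, put
$$J_s=\frac1n\sum_{j=i}^{n-1}a_j\cdot\theta,\qquad \Gamma_s=\frac1{\sqrt n}\Big\{2\|V_n\|-2\|V_i\|-\sum_{j=i+1}^n\frac{\|V_j\|}j\Big\}.$$
Lemma F.1(ii) gives
$$W_n=\frac1{\sqrt{n-q}}\sum_{j=q}^{n-1}a_j\cdot w_{j+1}^\circ+\frac{J_\kappa}{\gamma\sqrt{1-\kappa}}+o_2(1).\tag{9}$$
The left side in Lemma F.4 is $J_s$ plus a martingale of variance $O(1-s)$. That lemma therefore yields
$$E|J_s-\Gamma_s|\lesssim\sqrt{1-s}+o(1).\tag{10}$$

By Lemma F.2, $E\|V_j\|/\sqrt j=g_n(\sqrt{j/n})+o(1)$ uniformly in $j$. On $[0,1]$, both $g_n$ and its Lipschitz constant are $O(\sqrt\ell)$. Hence
$$E\Gamma_s=2g_n(1)-2\sqrt s\,g_n(\sqrt s)-2\int_{\sqrt s}^1g_n(r)\,dr+o(1)=\int_s^1g_n'(\sqrt t)\,dt+o(1).\tag{11}$$
Both $\Gamma_\kappa$ and the martingale in (9) have bounded variance. This proves the expansion in (i).

Since $g_n'$ is nonnegative and nondecreasing on $[0,1]$,
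$$\frac{d_n}{1-\kappa}\ge\int_0^1g_n'(\sqrt t)\,dt\ge\Delta_n,\qquad d_n=2\int_{\sqrt\kappa}^1rg_n'(r)\,dr\le2\Delta_n.$$
So $|W_n|\to\infty$ in probability if $\Delta_n\to\infty$. Otherwise $W_n$ is tight along a subsequence.

For (ii), note that $w=y$. Lemmas F.1(ii) and F.4 give $\bar W_n=\sqrt{n/(n-q)}\,E[\Gamma_\kappa\mid\mathcal D_n]+o_1(1)$. By Lemma F.1(i), $E[\|V_j\|\mid\mathcal D_n]$ differs from $j\bar\Psi_j/\sigma_*$ by $O(\ell)$ in $L_1$, uniformly in $j$. ∎

## D Proof of Theorems 4.3 and 3.2

Assume the conditions of Theorem 4.3. Lemmas F.2 and F.5 show that, for each $r_0<1$,
$$\|V_j^\circ/\sqrt j+r\theta\|=g_n(r)+o_2(1)\quad\text{uniformly in }q\le j\le n,\ 0\le r\le r_0.\tag{12}$$
At $r=\sqrt{j/n}$ the left side is $\|V_j\|/\sqrt j$. We treat the two terms of (9) in turn.

*Step 1: the martingale is ordering noise.* Let $\bar w_j=(n-j)^{-1}\sum_{i>j}w_i^\circ$. The martingale in (9) equals $N+H$, where
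$$N=\frac1{\sqrt{n-q}}\sum_{j=q}^{n-1}a_j\cdot(w_{j+1}^\circ-\bar w_j),\qquad H=\frac1{\sqrt{n-q}}\sum_{j=q}^{n-1}a_j\cdot\bar w_j .$$
Given $\mathcal D_n$ and $\mathcal F_j$, the next observation is uniform among those remaining. So, conditionally on $\mathcal D_n$, $N$ is a mean-zero martingale with increments $O(n^{-1/2})$.

Its predictable variation is the average over $j$ of the empirical variances of $\{a_j\cdot w_i:i>j\}$. Conditioning on $\mathcal F_j$ alone shows that the $j$th of these differs from 1 by $O(\varepsilon_n+(n-j)^{-1/2})$ in $L_1$. Thus the predictable variation is $1+o_1(1)$. Apply the martingale central limit theorem conditionally, along almost surely convergent subsequences. It shows that the law of $N$ given $\mathcal D_n$ tends to $\mathcal N(0,1)$ in probability.

For $i\le j$, conditioning on $\mathcal F_j$ gives $E[(a_i\cdot\bar w_i)(a_j\cdot\bar w_j)]=E[a_i^T\mathrm{Cov}(w)a_j]/(n-i)$. Therefore
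$$EH^2\le\frac2{n-q}\sum_{q\le i\le j<n}\frac{|E[a_i^T\Sigma a_j]|+O(\varepsilon_n)}{n-i}.$$
The numerators are bounded, and the weights $\{(n-q)(n-i)\}^{-1}$ sum to one. Fix $u>0$. By Lemma F.3(iii) and (12), the numerators tend to zero uniformly over $i+un\le j\le(1-u)n$. The limiting weight of the other pairs tends to zero with $u$. Hence $H=o_2(1)$.

*Step 2: the drift is deterministic until the very end.* Fix $s\in(\kappa,1)$ and $0<u<\min\{\sqrt\kappa,1-\sqrt s\}$. Let $q\le j<sn$ and $r=\sqrt{j/n}$. By Lemma F.1(i), with overwhelming probability,
$$\|V_j^\circ/\sqrt j+(r\pm u)\theta\|\ge\|V_j\|/\sqrt j\pm u\,a_j\cdot\theta-O(\ell/\sqrt n).$$
Together with (12) and convexity of $g_n$, this gives
$$g_n'(r-u)-o_1(1)\le a_j\cdot\theta\le g_n'(r+u)+o_1(1)$$
uniformly in $j$. The integrated gap between these bounds satisfies
$$\int_\kappa^s\{g_n'(\sqrt t+u)-g_n'(\sqrt t-u)\}\,dt\le4u\,g_n'(\sqrt s+u)\le\frac{4u\Delta_n}{1-\sqrt s-u}.$$
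Letting $n\to\infty$ and then $u\downarrow0$, we obtain
$$J_\kappa-J_s=\int_\kappa^sg_n'(\sqrt t)\,dt+o_1(1).\tag{13}$$

*Step 3: the final stretch.* By (12) and bounded convergence, every term of $\Gamma_s$ other than $2\|V_n\|/\sqrt n$ can be replaced by its mean, at a total cost $o_1(1)$. So (11) gives
$$\Gamma_s=2\{\|V_n\|/\sqrt n-g_n(1)\}+\int_s^1g_n'(\sqrt t)\,dt+o_1(1).$$
Combine this with (10) and (13), and let $s\uparrow1$. Using Lemma F.1(i), we get
$$J_\kappa=2\{\sqrt n\,\bar\Psi_n/\sigma-g_n(1)\}+d_n+o_1(1).$$
The leading terms are $\mathcal D_n$-measurable and $E[N\mid\mathcal D_n]=0$. Theorem 4.3 now follows from (9) and Step 1.

We turn to Theorem 3.2, where $\theta=0$ and $d_n=0$. If (a) holds, Lemmas F.1(i) and F.2 give $\sqrt n\,\bar\Psi_n/\sigma-\mu_n\to0$ in probability, so Theorem 4.3 gives (b). The orderings are conditionally independent, so (b) implies (c). By Lemma F.1(ii), $W_n$ is within $o_2(1)$ of a martingale with bounded fourth moment, so $W_n^2$ is uniformly integrable. Thus (c) implies $\rho_n\to0$, and Theorem 3.1 gives (a). ∎

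## E Proof of Theorems 5.1 and 5.3

*Proof of Theorem 5.1.* Since $\mathrm P(|Z_k|>\mu_n+1)\le v_n\to0$, we have $\mu_n\to\infty$. Consequently $\max_{l\ne k}|Z_l|=\mu_n+o_p(1)$, and
$$\|r\theta+Z\|-\mu_n=(|r\theta_k+Z_k|-\mu_n)_++o_p(1).$$
This tends to zero for $0\le r<1$, and converges in law to $(h+N_0)_+$ for $r=1$. The variances are at most 1, so the means converge as well.

Thus $\Delta_n=O(1)$, and the identity in (11) gives $d_n=2\Delta_n+o(1)$. Theorem 4.3 and Lemmas F.1(i) and F.2 now yield
$$\bar W_n=\frac{2(\sqrt n\,\bar\Psi_n/\sigma-\mu_n)}{\gamma\sqrt{1-\kappa}}+o_p(1)\overset d\longrightarrow\Omega .$$
Conditional normality and conditional independence of the orderings complete the proof. ∎

*Proof of Theorem 5.3.* We have $b(t)=t/G(t)-ET-\int_{-\infty}^te\,d\Lambda$. Also $e(s)\mathrm P(T>s)\,d\Lambda(s)=E[T1(T>s)]\,d(1/G)(s)$. If $x$ is not an atom of $T$, Fubini's theorem gives
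$$E\Big[1(T>x)\Big\{\frac T{G(T)}-\int_x^Te\,d\Lambda\Big\}\Big]=\frac{E[T1(T>x)]}{G(x)}=\mathrm P(T>x)\,e(x).$$
Hence $E_{P_0}[b(T)\mid X,\delta]=\eta$, and in particular $Eb(T)=0$.

Put $\vartheta=\mu_n+h$ and $t_n=\vartheta/(\sigma_*\sqrt n)$. It follows that $P_k$ preserves the laws of $T$ and of $\mathbf U$, satisfies (A.3), and has observed-data density $1+t_nU_k\eta$ with respect to $P_0$. Its only nonzero slope is $\Psi_k=t_n\sigma_*^2$. So Theorem 5.1 applies, with $\gamma=1$, along every sequence of indices $k$. As $\kappa\uparrow1$, expression (4) with $R=1$ tends to $\Phi(h)+\alpha\{1-\Phi(h)\}$.

For the bound we use a truncated second moment. Let $L_k=\prod_i(1+t_nU_{ik}\eta_i)$, and let $\mathcal O$ be generated by all the pairs $(X_i,\delta_i)$. Under $P_k$ and given $\mathcal O$, the summands of $\log L_k$ are independent and $O(t_n)$. Their means are $t_n^2\eta_i^2/2+O(t_n^3)$ and their variances are $t_n^2\eta_i^2+O(t_n^3)$.

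Here $nt_n^3\to0$, $t_n^2\sum_i\eta_i^2=\vartheta^2+o_p(1)$ and $\vartheta=\sqrt{2\log p}+h+o(1)$. Let $\mathcal E_k=\{L_k\le pe^{-\sqrt\vartheta}\}$. The Berry–Esseen theorem gives $P_k(\mathcal E_k\mid\mathcal O)\to1-\Phi(h)$ in probability, uniformly in $k$.

Under $P_0$ and given $\mathcal O$, the $L_k$ are independent with mean one. So $\bar L=p^{-1}\sum_kL_k1_{\mathcal E_k}$ has conditional variance at most $e^{-\sqrt\vartheta}$, and conditional mean $p^{-1}\sum_kP_k(\mathcal E_k\mid\mathcal O)$. Thus $\bar L\to1-\Phi(h)$ in $L_1(P_0)$. The result follows from
$$\min_kE_{P_k}\phi_n\le p^{-1}\sum_kP_k(\mathcal E_k^c)+E_{P_0}[\phi_n\bar L].\qquad∎$$

## F Proof of lemmas

**Lemma F.1.** (i) *With overwhelming probability, $|j\hat\Psi_{jk}/\sigma-(V_j)_k|\lesssim\ell$ for all $k$ and $q\le j\le n$. In particular, $\|V_j\|-a_j\cdot V_j\lesssim\ell$.*

(ii) *$W_n=(n-q)^{-1/2}\sum_{j=q}^{n-1}a_j\cdot w_{j+1}+o_2(1)$.*

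*Proof.* The bounds below hold uniformly in $j$ and $k$, with overwhelming probability. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical subdistribution functions of $(X,\delta)$ have uniform error $O(\varepsilon_n)$.

The functions $\hat\zeta_j$ and $\hat\eta_j$ are built from these by sums, products, reciprocals of functions bounded away from zero, Stieltjes integrals and a product integral. Each operation is Lipschitz in the supremum norm on uniformly bounded functions of uniformly bounded variation. For the last two, this follows from integration by parts and the Duhamel equation (Gill and Johansen, 1990). Hence
$$\sup|\hat\zeta_j-\zeta|+\sup|\hat\eta_j-\eta|\lesssim\varepsilon_n.$$

Let $\mathcal O$ be generated by all $n$ pairs $(X_i,\delta_i)$. The functions just considered are $\mathcal O$-measurable. Given $\mathcal O$, the $\mathbf U_i$ are independent, and by (A.3) their entries have means $O(\varepsilon_n)$. Hoeffding's inequality, applied conditionally, gives $\mathbb P_j[U_k(\hat\xi_j-\xi)]=O(\varepsilon_n^2)$. Applied unconditionally, it shows that $\mathbb P_jU_k$, $\mathbb P_j\hat\xi_j$, $\mathbb P_j[U_k\xi]$ and $\mathrm{Var}_{\mathbb P_j}(U_k)-1$ are all $O(\varepsilon_n)$. So $\hat\Psi_{jk}=\mathbb P_j[U_k\xi]+O(\varepsilon_n^2)$, which is (i).

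Similarly, $\hat s_j=\hat\sigma_j\mathrm{Var}_{\mathbb P_j}(U_{k_j})$ equals $\sigma_*+O(\varepsilon_n)$. Put
$$b_j=\hat\eta_j(O_{j+1})/\hat s_j-\eta(O_{j+1})/\sigma_*,\qquad b_j'=a_j\cdot\mathbb P_j\mathbf U.$$
Both are $O(\varepsilon_n)$, and we may truncate them at that level. The $j$th summand of $W_n$ is
$$a_j\cdot w_{j+1}+b_j\,a_j\cdot\mathbf U_{j+1}-b_j'\,\eta(O_{j+1})/\sigma_*-b_jb_j'.$$
The second term has conditional mean $O(\varepsilon_n^2)$ given $\mathcal O\vee\mathcal F_j$. The third has conditional mean zero given $\mathcal F_j$. So the sum over $j$ of the last three terms has $L_2$ norm $O(\sqrt n\varepsilon_n+n\varepsilon_n^2)=o(\sqrt n)$. ∎

**Lemma F.2.** *Let $I$ and $I'$ be index sets of sizes $j,j'\in[q,n]$, and let $b,b'\in\mathbb R^p$. Let $(Z,\tilde Z)$ be jointly Gaussian, with $\mathcal N(0,\Sigma)$ marginals and cross-covariance $|I\cap I'|\Sigma/\sqrt{jj'}$. Center both of the pairs*
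$$\Big(\big\|j^{-1/2}\textstyle\sum_Iy_i^\circ+b\big\|,\ \big\|j'^{-1/2}\sum_{I'}y_i^\circ+b'\big\|\Big)\quad\text{and}\quad\big(\|Z+b\|,\|\tilde Z+b'\|\big)$$
*at the mean of the second. For any fixed $\chi:\mathbb R^2\to\mathbb R$ with bounded derivatives of orders one to three, the two expectations of $\chi$ differ by $o(1)$, uniformly in $I,I',b,b'$. The same holds for the means and the covariance matrices.*

*Proof.* Replace $\|\cdot\|$ by $F_\beta$ with $\beta=\ell^{1/2}n^{1/8}$. By (5), this costs $O(\ell/\beta)=o(1)$. Now replace the $y_i^\circ$ one at a time by independent $\mathcal N(0,\Sigma)$ vectors. At each step, expand to third order about the sums with that summand omitted.

The first-order terms have mean zero. The absolute entries of the Hessian sum to $O(\beta)$, so the second-order terms contribute $O(\beta\varepsilon_n)=o(1)$ in total.

Adding part of a summand $u/\sqrt j$ multiplies each Gibbs weight by at most $\exp(2\beta\|u\|/\sqrt q)$. Since $\beta\varepsilon_n\to0$, the Cauchy–Schwarz inequality gives $\max_kE[|u_k|^3\exp(2\beta\|u\|/\sqrt q)]\lesssim1$ for both kinds of summand. The remainders therefore total $O(\beta^2/\sqrt n)=O(\ell/n^{1/4})=o(1)$.

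Taking $\chi$ linear handles the means. The bounded fourth moments noted in Appendix A then allow us to handle second moments by truncation. ∎

**Lemma F.3.** *Let $\mathcal A_j=\{a\in\mathcal A:a\cdot V_j\ge\|V_j\|-n^{3/8}\}$. Let $\omega_j$ be the largest standard deviation under $P$ of $(a-a')\cdot y$ over $a,a'\in\mathcal A_j$. Uniformly in $q\le i\le j<n$:*

(i) *$E\omega_j^2\to0$;*

(ii) *$E\|D_j-a_j\cdot y^\circ\|_2^2\to0$;*

(iii) *$|E[a_i^T\Sigma a_j]|\lesssim\{\mathrm{Var}\|V_{j+1}\|/(j+1-i)\}^{1/2}+o(1)$.*

*Proof.* By exchangeability and Jensen's inequality, $E\|V_j\|/j$ is nonincreasing. So, for integers $u\ge1$,
$$E\|V_{j+u}\|-E\|V_j\|\le uE\|V_j\|/j\lesssim u\varepsilon_n.\tag{14}$$

(i) Given $\mathcal F_j$, choose $a,a'$ attaining $\omega_j$, and let $Q=(a-a')\cdot(V_{j+u}^\circ-V_j^\circ)$. Bounding $\|V_{j+u}\|$ below by $\max\{a\cdot V_{j+u},a'\cdot V_{j+u}\}$ gives
$$E[\|V_{j+u}\|\mid\mathcal F_j]\ge\|V_j\|-n^{3/8}+\tfrac12E[|Q|\mid\mathcal F_j]-O(u\varepsilon_n).$$
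Conditionally, $EQ^2=u\omega_j^2$ and $EQ^4\lesssim u^2$. Hölder's inequality gives $E|Q|\ge(EQ^2)^{3/2}(EQ^4)^{-1/2}\gtrsim\sqrt u\,\omega_j^3$. With (14), this yields
$$E\omega_j^3\lesssim n^{3/8}/\sqrt u+\sqrt u\,\varepsilon_n.$$
By (A.1), we can choose $u$ with $n^{3/4}=o(u)$ and $u=o(n/\ell)$.

(ii) Let $a$ maximize $a\cdot V_j$ exactly. The variable $A=\|V_{j+1}\|-\|V_j\|-a\cdot y_{j+1}$ is nonnegative and bounded. By (14), $EA\lesssim\varepsilon_n$, and hence $EA^2\lesssim\varepsilon_n$. Moreover, $D_j(O_{j+1})-a\cdot y_{j+1}^\circ=A-E[A\mid\mathcal F_j]$. By Lemma F.1(i), $a_j\in\mathcal A_j$ with overwhelming probability, so (i) allows us to replace $a$ by $a_j$.

(iii) The Doob decomposition of the symmetric statistic $\|V_{j+1}\|$ gives
$$\mathrm{Var}\|V_{j+1}\|=\sum_{l=0}^jE\big\|E[D_j\mid\mathcal F_l]\big\|_2^2 .$$
The terms are nondecreasing in $l$, so the term with $l=i$ is at most $\mathrm{Var}\|V_{j+1}\|/(j+1-i)$. By (ii), $E[a_i^T\Sigma a_j]=E\langle a_i\cdot y^\circ,E[D_j\mid\mathcal F_i]\rangle+o(1)$. Apply the Cauchy–Schwarz inequality. ∎

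**Lemma F.4 (Time reversal).** *Fix $s\in[\kappa,1)$, let $i=\lceil sn\rceil$, and let $\Gamma_s$ be as in Appendix C. Then*
$$n^{-1/2}\sum_{j=i}^{n-1}a_j\cdot y_{j+1}=\Gamma_s-B+o_1(1),$$
*where $E[B\mid\mathcal D_n]=0$ and $EB^2\lesssim1-s$.*

*Proof.* Take $\beta=n^{-1/8}$ and $L=n^{3/8}$. For $\iota\in\{-1,0,1\}$, let $\pi_j^\iota=\nabla F_\beta(V_j+\iota L\theta)$. We first prove the identity with $\pi_j^\iota$ in place of $a_j$, omitting the superscript.

Put $\varphi(t)=F_\beta(V_j+\iota L\theta+ty_{j+1})$. Since $y$ is bounded, $|\varphi'''|\lesssim\beta\varphi''$. Hence
$$\big|\varphi'(0)+\varphi'(1)-2\{\varphi(1)-\varphi(0)\}\big|=\Big|\int_0^1t(1-t)\varphi'''(t)\,dt\Big|\lesssim\beta\{\varphi'(1)-\varphi'(0)\}.\tag{15}$$
Here $\varphi'(0)=\pi_j\cdot y_{j+1}$ has mean $O(\varepsilon_n)$. By exchangeability, $\varphi'(1)=\pi_{j+1}\cdot y_{j+1}$ has mean $E[\pi_{j+1}\cdot V_{j+1}]/(j+1)=O(\varepsilon_n)$. The errors in (15) therefore sum to $O(\beta n\varepsilon_n)=o(\sqrt n)$ in $L_1$.

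The differences $\varphi(1)-\varphi(0)$ telescope over $j$. By (5), both $F_\beta(V_j+\iota L\theta)$ and $\pi_j\cdot V_j$ are within $2L\|\theta\|+\log(2p)/\beta=o(\sqrt n)$ of $\|V_j\|$. Thus
$$n^{-1/2}\sum_{j=i}^{n-1}\pi_j\cdot y_{j+1}=\Gamma_s-n^{-1/2}\sum_{j=i+1}^n\pi_j\cdot\Big(y_j-\frac{V_j}j\Big)+o_1(1).\tag{16}$$

Let $\mathcal H_j$ be generated by the unordered first $j$ observations together with $O_{j+1},\dots,O_n$. These σ-fields decrease to $\mathcal H_n=\mathcal D_n$. The $j$th summand on the right of (16) is bounded, $\mathcal H_{j-1}$-measurable, and centered given $\mathcal H_j$. So the normalized sum has the properties claimed for $B$. We take $B$ to be this sum for $\iota=0$.

It remains to replace $\pi_j^0$ by $a_j$. The Gibbs weights defining $\pi_j^0$ give mass at most $2p\exp(-n^{1/4})=o(1)$ to the complement of $\mathcal A_j$. By Lemma F.3(i), the martingale $n^{-1/2}\sum_j(a_j-\pi_j^0)\cdot y_{j+1}^\circ$ is therefore $o_2(1)$.

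The means need a separate argument, because $\|\theta\|$ may diverge. Let $c$ be $a_j$ or $\pi_j^0$. With overwhelming probability, $c\cdot V_j\ge\|V_j\|-O(\ell/\beta)$. By (5),
$$\|V_j\|\pm L\pi_j^{\pm1}\cdot\theta\ \ge\ \pi_j^{\pm1}\cdot(V_j\pm L\theta)\ \ge\ c\cdot(V_j\pm L\theta)-\log(2p)/\beta .$$
Since $\ell/(\beta L)\to0$, it follows that $\pi_j^{-1}\cdot\theta-o(1)\le c\cdot\theta\le\pi_j^{+1}\cdot\theta+o(1)$.

Taking expectations in (16) shows that $n^{-1}\sum_jE[\pi_j^\iota\cdot\theta]=E\Gamma_s+o(1)$ for each $\iota$. Consequently,
$$\frac1n\sum_jE|(a_j-\pi_j^0)\cdot\theta|\le\frac1n\sum_jE[(\pi_j^{+1}-\pi_j^{-1})\cdot\theta]+o(1)=o(1).\qquad∎$$

**Lemma F.5.** *If $v_n\to0$ and $\Delta_n=O(1)$, then $\sup_{0\le r\le r_0}\mathrm{Var}\|r\theta+Z\|\to0$ for every $r_0<1$.*

*Proof.* We use the following consequence of Ehrhard's (1983) inequality. If $A$ is a convex function of a Gaussian vector, then $t\mapsto\Phi^{-1}\{\mathrm P(A\le t)\}$ is concave. Equivalently, $A$ has the law of $\psi(N_0)$ for a convex nondecreasing $\psi$.

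Take any sequence $r=r_n\in[0,r_0]$ and a constant $L>0$. Put
$$A_r=\|r\theta+Z\|,\qquad A=\max_{a\in\mathcal A}\{r\min(a\cdot\theta,L)+a\cdot Z\}.$$
If $A\ne A_r$, the maximizer for $A_r$ has $a\cdot\theta>L$, and so $A_1-A_r\ge(1-r_0)L$. Since $E|A_1-A_r|\le\Delta_n+2$, we get $\mathrm P(A\ne A_r)\lesssim1/L$.

Represent $A$ as $\psi_n(N_0)$. Since $EA_r\ge\mu_n$ and $\mathrm{Var}(A_r)\le1$, the median $\psi_n(0)$ is at least $\mu_n-3$ when $L$ is large. On the other hand, $A\le\|Z\|+L$ and $v_n\to0$. So, for every fixed $x>0$, eventually $\psi_n(x)\le\mu_n+L+1$. Convexity then gives
$$|\psi_n(u)-\psi_n(0)|\le(L+4)|u|/x\qquad\text{for }|u|\le x.$$
As $x$ is arbitrary, $A-\psi_n(0)\to0$ in probability.

Letting $L\to\infty$, we see that the difference of two independent copies of $A_r$ tends to zero in probability. Its fourth moment is bounded, so $\mathrm{Var}(A_r)\to0$. ∎
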